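\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathcal K}

\title{Natural Threshold Critic:\\ The Minimax Regret of the Bandit Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textit{bandit prophet inequality} (Gatmiry et al.\ 2024), a learner plays $T$ rounds of a stopping problem with $n$ independent values of unknown distribution. It commits to thresholds before each round and sees only the value it ends up with. The known regret bounds, $\Omega(\sqrt T)$ and $O(n^3\sqrt T\log T)$, leave the dependence on $n$ open. We determine it by treating the thresholds as a termination function and using the natural termination gradient of Tiwari and Thomas (2019). We address three questions: {\bf 1)} how many rewards are needed to find nearly optimal thresholds, {\bf 2)} how can the natural gradient be estimated when the time of termination is hidden, and {\bf 3)} how much information can a nearly optimal round carry. The answers show that the minimax regret is $\min\{n\sqrt T,\,T^{2/3}\}$ up to logarithmic factors, for all $n\ge3$ and all $T$.
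\end{abstract}

\section{Introduction}
Many decisions consist of choosing when to stop. For example, a seller gives a broker a reserve price for each of $n$ prospective buyers, and the broker takes the first offer that meets its reserve. If the distributions of the offers are known, backward induction gives the best reserves. This is the setting of the prophet inequality (Krengel and Sucheston 1977). Now suppose that the distributions are unknown and the broker reports only the proceeds. The seller must improve $n$ reserves from one number per sale, without being told which reserve produced it.

Learning to stop has been studied under several kinds of access. Chen and Goldberg (2026) use a conditional simulator and allow dependent values. For independent values that are all revealed, $O(\varepsilon^{-2})$ samples give an $\varepsilon$-optimal rule with constant probability, regardless of $n$ (Jin et al.\ 2024). Agarwal, Ghuge, and Nagarajan (2024) study feedback that reveals every inspected value, for which Liu et al.\ (2025) obtain regret $\widetilde O(\sqrt{nT})$. Reward-only feedback was introduced by Gatmiry et al.\ (2024). They proved an upper bound of $O(n^3\sqrt T\log T)$ and a lower bound of $\Omega(\sqrt T)$. We know of no later improvement of either bound for this feedback. Their upper bound is vacuous once $n\ge T^{1/6}$.

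We close the gap. For absolute constants $c,C>0$, all $n\ge 3$ and all $T\ge1$, the minimax regret satisfies
\begin{equation}\label{eq:main}
c\min\{n\sqrt T,T^{2/3}\}\;\le\;\mathrm{Reg}(n,T)\;\le\;C\min\{n\sqrt T,T^{2/3}\}\ln^4(nT).
\end{equation}
Thus the cost of additional buyers is linear up to $n=T^{1/6}$ and at most polylogarithmic afterwards.

The idea behind the $n\sqrt T$ bound comes from hierarchical reinforcement learning. Tiwari and Thomas (2019) compute the Fisher information of a termination function over the manifold of paths, and recover the natural gradient by a \textit{compatible function approximation}. For independently randomized thresholds this Fisher matrix is diagonal, and the natural gradient reveals the continuation values. All $n$ of them can therefore be estimated from the same rewards, while playing nearly optimally.

\section{Preliminaries and Notation}
Throughout, $n\ge3$ and $L=\ln(nT)$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

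\subsection{Bandit Prophet Inequality Framework}
Box $i\in\{1,\dots,n\}$ holds a value $X_i$ with an arbitrary unknown law $P_i$ on $[0,1]$. Values are independent across boxes and rounds. In each round the learner chooses thresholds $\tau\in\mathbb R^n$. The first box with $X_i\ge\tau_i$ is accepted, and the reward is $Y=X_i$. If no box is accepted then $Y=0$. A threshold above $1$ \textit{rejects} its box. The learner observes only $Y$.

A \textit{policy} $\pi=(\pi_1,\dots,\pi_n)$ draws $\tau_i\sim\pi_i$ independently. Let
\[
p_i(t)=\Pr(X_i\ge t),\qquad a_i(t)=\E[X_i\one\{X_i\ge t\}],
\]
and let $p_i(\pi_i),a_i(\pi_i)$ be their averages over $t\sim\pi_i$. Box $i$ is reached with probability $m_i(\pi)=\prod_{j<i}(1-p_j(\pi_j))$. The value from box $i$ onwards is
\[
V_i^\pi=a_i(\pi_i)+(1-p_i(\pi_i))V^\pi_{i+1},\qquad V^\pi_{n+1}=0,
\]
and the objective is $\rho(\pi)=V_1^\pi$. The optimal values satisfy $V_i^*=\E\max\{X_i,V^*_{i+1}\}$ and are attained by $\tau_i=V^*_{i+1}$. The regret of a learner is $TV_1^*$ minus its expected total reward. $\mathrm{Reg}(n,T)$ is the smallest worst-case regret of any learner.

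Subtracting two value recursions gives the performance difference identity (Kakade and Langford 2002):
\begin{equation}\label{eq:pd}
\rho(\pi')-\rho(\pi)=\sum_i m_i(\pi')\Big[a_i(\pi'_i)-a_i(\pi_i)-\big(p_i(\pi'_i)-p_i(\pi_i)\big)V^\pi_{i+1}\Big].
\end{equation}
It holds in the same form from any starting box.

\subsection{Natural Termination Gradient}
The natural gradient (Amari 1998) of an objective with parameters $\vartheta$ is $G^{-1}\partial\rho/\partial\vartheta$, where $G$ is a Fisher information matrix. Kakade (2001) identified the natural policy gradient with the least squares coefficients of the action values on the scores. Bagnell and Schneider (2003) derived $G$ from the distribution of paths. Tiwari and Thomas (2019) carried both steps over to the termination functions of the option-critic architecture (Bacon, Harb, and Precup 2017). A randomized threshold defines such a function, namely $\beta_i(x)=\Pr(\tau_i\le x)$.

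\subsection{Concentration Bounds}
We use two standard bounds for $N$ independent samples of a variable $Z$, each valid with probability at least $1-\alpha$, where $\alpha\le1/2$. If $|Z|\le2$, Bernstein's inequality bounds the error of the sample mean by
\begin{equation}\label{eq:bern}
C\sqrt{\E|Z|\ln(1/\alpha)/N}+C\ln(1/\alpha)/N.
\end{equation}
If $\E Z^2\le1$ and $N\ge C\ln(1/\alpha)$, the median-of-means estimator has error at most $C\sqrt{\ln(1/\alpha)/N}$ (see Lugosi and Mendelson 2019).

\section{Reference Thresholds From Rewards Alone}
We first find thresholds that lie slightly above their own continuation values.

\begin{thm}[Reference Thresholds]\label{thm:ref}
Let $1/T\le\varepsilon\le1$. There is a procedure that plays $O(L^4/\varepsilon^2)$ rounds and, with probability at least $1-1/T$, returns thresholds $u$ such that
\begin{equation}\label{eq:ref}
\varepsilon/2\le u_i-V^u_{i+1}\le\varepsilon\qquad\text{for all }i.
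\end{equation}
Any such $u$ satisfies $V_i^*\le V_i^u+\varepsilon$ for all $i$.
\end{thm}
\begin{proof}The proof is given in the appendix.\end{proof}

Up to logarithms, a reward is therefore as useful for pure exploration as a sample of all $n$ values. The procedure groups the boxes into $O(1/\varepsilon)$ blocks by backward induction. It evaluates dyadic unions of blocks separately, as in the binary counters of Dwork et al.\ (2010) and Chan, Shi, and Song (2011). A union that adds little value has small variance and needs few rounds.

\section{Fisher Information Matrix Over The Threshold Path Manifold}
\subsection{Fisher Information Matrix And Natural Gradient}
A \textit{path} lists the pairs $(\tau_i,X_i)$ of the boxes that are reached. We parametrize a neighborhood of $\pi$ by $\pi_i^\vartheta(t)\propto\pi_i(t)e^{\vartheta_ip_i(t)}$. For $t\sim\pi_i$ define
\[
s_i^2=\mathrm{Var}\,p_i(t),\qquad z_i(t)=\frac{p_i(t)-p_i(\pi_i)}{s_i},\qquad b_i=\frac{\E[z_i(t)a_i(t)]}{s_i}.
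\]

\begin{thm}[Threshold Path Matrix]\label{thm:fisher}
Suppose $m_is_i>0$ for all $i$. At $\vartheta=0$ the Fisher information matrix of the path is $G=\mathrm{diag}(m_is_i^2)$, and
\[
\Big(G^{-1}\frac{\partial\rho}{\partial\vartheta}\Big)_i=\frac{\E[z_i(\tau_i)Y]}{m_is_i}=b_i-V^\pi_{i+1}.
\]
\end{thm}
\begin{proof}The proof is given in the appendix.\end{proof}

The middle expression does not involve the index of the accepted box. It does involve the unknown laws, which we now replace by estimates.

\subsection{Compatible Function Approximation For The Threshold Path Manifold}
In this subsection $n\le T^{1/6}$, $\varepsilon=(n\sqrt T)^{-1/2}$, and $u$ satisfies \eqref{eq:ref}. A \textit{grid policy} has each $\pi_i$ supported on
\[
\{u_i+l\varepsilon/T:\ l\in\mathbb Z,\ |l|\le T\}.
\]
We obtain a sample of $X_i$ by giving box $i$ threshold $0$ and rejecting the others. Take $N_0=\lceil C_0L\sqrt T\rceil$ samples of each box, where $C_0$ is a large constant. Let $\hat P_i$ give weight $1-1/N_0$ to their empirical law and weight $1/N_0$ to the uniform law on $[-1,4]$. The symbols $\hat p_i,\hat a_i,\hat m_i,\hat s_i,\hat z_i,\hat b_i$ and $\hat\E$ refer to these laws. On the grid, $\hat p_i$ is strictly decreasing and lies in $(0,1)$.

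Put $\theta_i=V^u_{i+1}$ and
\[
d_i(x,t)=\big|\one\{x\ge t\}-\one\{x\ge u_i\}\big|,\qquad
f_i(x,t)=(x-\theta_i)\big(\one\{x\ge t\}-\one\{x\ge u_i\}\big).
\]
For grid thresholds, $|f_i|\le2\varepsilon d_i$. By \eqref{eq:pd}, $\rho(\pi)-\rho(u)=\sum_im_i(\pi)\E f_i(X_i,\tau_i)$. Its counterpart in the model is
\[
J(\pi)=\sum_i\hat m_i(\pi)\,\hat\E f_i(X_i,\tau_i).
\]
The learner does not know $J$, since $J$ contains the true values $\theta_i$.

Let $K_j(\pi)$ be the expected sum of $d_i(X_i,\tau_i)$ over the boxes reached when $\pi$ starts at box $j$. It counts disagreements with $u$. Let $K=\max_jK_j$, define $\hat K_j$ and $\hat K$ likewise in the model, and set
\[
\K=\{\text{grid policies }\pi:\ \hat K(\pi)\le11\}.
\]

\begin{lemma}\label{lem:model}
Let $\xi=1/(16\sqrt T)$. With probability at least $1-1/T$ both of the following hold.
\begin{enumerate}
\item[(a)] Every grid policy with $\hat K(\pi)\le23$ satisfies $|\rho(\pi)-\rho(u)-J(\pi)|\le\xi$.
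\item[(b)] Some $\pi\in\K$ satisfies $\rho(\pi)\ge V_1^*-1/T$.
\end{enumerate}
\end{lemma}

The error in (a) is the product of the width of the grid and the error of the model. A product of two such errors also underlies the algorithm of Gatmiry et al.\ (2024).

Now play $\pi\in\K$ for $N$ rounds, and let $g_i$ be the median-of-means estimate of $\E[\hat z_i(\tau_i)Y]$. Following Theorem \ref{thm:fisher}, we estimate the natural gradient by $g_i/(\hat m_i\hat s_i)$. This gives the critic
\begin{align}
\hat v_i&=\hat b_i-g_i/(\hat m_i\hat s_i),\nonumber\\
F(\pi')&=\sum_i\hat m_i(\pi')\Big[\hat a_i(\pi'_i)-\hat a_i(\pi_i)-\big(\hat p_i(\pi'_i)-\hat p_i(\pi_i)\big)\hat v_i\Big].\label{eq:critic}
\end{align}
Its accuracy is governed by
\[
M_i(\pi)=\hat m_i(\pi)\,\E_{t\sim\pi_i}\begin{bmatrix}1&\hat p_i(t)\\ \hat p_i(t)&\hat p_i(t)^2\end{bmatrix},\qquad
\Gamma(\pi,\pi')=\sum_i\mathrm{tr}\big(M_i(\pi)^{-1}M_i(\pi')\big).
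\]
Here $\det M_i=\hat m_i^2\hat s_i^2$ is the Fisher information times a further factor $\hat m_i$. That factor arises because the learner cannot discard the rounds in which box $i$ was not reached.

\begin{lemma}\label{lem:critic}
Assume the conclusions of Lemma \ref{lem:model}. Let $\pi\in\K$ have all $\hat s_i>0$, let $T^{-1/2}\le\eta\le1$, and let $N=\lceil C_1L/\eta^2\rceil$ for a large constant $C_1$. With probability at least $1-T^{-2}$, every $\pi'\in\K$ satisfies
\[
\big|F(\pi')-(J(\pi')-J(\pi))\big|\le\frac\eta{16}\,\Gamma(\pi,\pi').
\]
\end{lemma}

Both lemmas are proved in the appendix.

\section{Natural Threshold Critic Algorithm}
Given a critic $F$ and a weight $\eta>0$, the actor solves
\begin{equation}\label{eq:actor}
\max_{\pi\in\K}\ F(\pi)+\eta\sum_i\ln\det M_i(\pi).
\end{equation}
The second term is a design criterion in the sense of Kiefer and Wolfowitz (1960). Foster et al.\ (2020) use a log-determinant barrier for contextual bandits, and our induction over epochs follows Agarwal et al.\ (2014) and Simchi-Levi and Xu (2022). Because the Fisher matrix is diagonal, we need only $n$ matrices of size two, and no design over the exponentially many threshold vectors.

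\begin{lemma}\label{lem:actor}
Let $F$ be zero or of the form \eqref{eq:critic}. Then \eqref{eq:actor} is a concave maximization over a polytope in $O(nT)$ variables. A maximizer $\pi$ exists, has all $\hat s_i>0$, and satisfies
\[
\Gamma(\pi,\pi')\le2n+\frac{F(\pi)-F(\pi')}\eta\qquad\text{for all }\pi'\in\K.
\]
\end{lemma}

\begin{algorithm}[h]
\caption{Natural Threshold Critic (halts after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\STATE $\varepsilon\leftarrow\min\{n\sqrt T,T^{2/3}\}^{-1/2}$. Obtain $u$ from Theorem \ref{thm:ref}.
\IF{$n>T^{1/6}$}
\STATE Play $u$ in all remaining rounds.
\ELSE
\STATE Sample each box $N_0$ times, form $\K$, and set $F_0\leftarrow0$.
\FOR{$k=0,1,2,\dots$}
\STATE $\eta_k\leftarrow2^{-k}$. Let $\pi^k$ solve \eqref{eq:actor} for $F_k$ and $\eta_k$.
\STATE Play $\pi^k$ for $\lceil C_1L/\eta_k^2\rceil$ rounds.
\STATE Compute $F_{k+1}$ from these rounds by \eqref{eq:critic}.
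\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret Upper Bound]\label{thm:upper}
For all laws $P_1,\dots,P_n$, Algorithm \ref{alg} has regret $O(L^4\min\{n\sqrt T,T^{2/3}\})$.
\end{thm}

The lemma and the theorem are proved in the appendix. The algorithm uses polynomially many arithmetic operations and solves $O(L)$ instances of \eqref{eq:actor}. These are determinant maximization problems of polynomial size (Vandenberghe, Boyd, and Wu 1998).

\section{Hard Instances}
{\bf Setup: } Let $3m\le n$, $h=1/(4m)$, $q=1/(16m)$ and $0<\delta\le1/(16m)$. An instance is indexed by $\omega\in\{-1,1\}^m$. It consists of consecutive triples $(A_k,B_k,C_k)$ for $k=1,\dots,m$, followed by boxes that are always zero. Each box in a triple is zero except as follows:
\[
\Pr(A_k=1)=1-(1-h)e^{-\omega_k\delta},\qquad
\Pr(B_k=w_k)=qe^{\omega_k\delta},\qquad
\Pr(C_k=1)=1-(1-h)e^{\omega_k\delta},
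\]
where $w_k=1-(1-h)^{2(m-k)+1}$.

The sign $\omega_k$ moves a little chance of reward from one side of $B_k$ to the other, and so decides whether $w_k$ should be accepted. The law of $B_k$ is chosen so that this move does not change how often the triple yields $w_k$. The learner can then find the signs in two ways. Nearly optimal play takes about $m^2/\delta^2$ rounds. Rejecting some of the boxes $A_k,C_k$ is faster, but costs about $1/\delta^2$ in regret. These two costs produce the two terms of \eqref{eq:main}.

\begin{thm}[Regret Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ such that $\mathrm{Reg}(n,T)\ge c\min\{n\sqrt T,T^{2/3}\}$ for all $n\ge3$ and $T\ge1$.
\end{thm}
\begin{proof}The proof, given in the appendix, uses Assouad's method of averaging over a hypercube (see Tsybakov 2009).\end{proof}

\section{Discussion}
Theorems \ref{thm:upper} and \ref{thm:lower} determine the minimax regret of the bandit prophet inequality up to a factor $\ln^4(nT)$. The upper bound improves $n^3\sqrt T$ to $n\sqrt T$, and it remains sublinear in $T$ when $n$ is any polynomial in $T$. For $n\le T^{1/6}$, the lower bound exceeds the $\widetilde O(\sqrt{nT})$ regret attainable when inspected values are revealed by a factor $\sqrt n$, up to logarithms. It therefore separates the two kinds of feedback.

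We have not optimized the logarithms or the constants, and we report no experiments. The upper bound relies on independence, and Theorem \ref{thm:ref} uses the freedom to end a round with nothing accepted. Gatmiry et al.\ (2024) also study Pandora's box with bandit feedback. There the learner chooses the order of the boxes, so the diagonal structure of Theorem \ref{thm:fisher} does not apply directly. We do not settle that problem.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Agarwal, A.; Ghuge, R.; and Nagarajan, V. 2024. Semi-bandit learning for monotone stochastic optimization. In \textit{FOCS}.

Agarwal, A.; Hsu, D.; Kale, S.; Langford, J.; Li, L.; and Schapire, R. 2014. Taming the monster: A fast and simple algorithm for contextual bandits. In \textit{ICML}.

Amari, S. 1998. Natural gradient works efficiently in learning. \textit{Neural Computation} 10(2).

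Bacon, P.-L.; Harb, J.; and Precup, D. 2017. The option-critic architecture. In \textit{AAAI}.

Bagnell, J. A., and Schneider, J. 2003. Covariant policy search. In \textit{IJCAI}.

Chan, T.-H. H.; Shi, E.; and Song, D. 2011. Private and continual release of statistics. \textit{ACM Transactions on Information and System Security} 14(3).

Chen, Y., and Goldberg, D. A. 2026. Polynomial-time algorithm for optimal stopping with fixed accuracy. \textit{Stochastic Systems}. doi:10.1287/stsy.2024.0075.

Dwork, C.; Naor, M.; Pitassi, T.; and Rothblum, G. N. 2010. Differential privacy under continual observation. In \textit{STOC}.

Foster, D. J.; Gentile, C.; Mohri, M.; and Zimmert, J. 2020. Adapting to misspecification in contextual bandits. In \textit{NeurIPS}.

Gatmiry, K.; Kesselheim, T.; Singla, S.; and Wang, Y. 2024. Bandit algorithms for prophet inequality and Pandora's box. In \textit{SODA}.

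Jin, B.; Kesselheim, T.; Ma, W.; and Singla, S. 2024. Sample complexity of posted pricing for a single item. In \textit{NeurIPS}.

Kakade, S. 2001. A natural policy gradient. In \textit{NIPS}.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In \textit{ICML}.

Kiefer, J., and Wolfowitz, J. 1960. The equivalence of two extremum problems. \textit{Canadian Journal of Mathematics} 12.

Krengel, U., and Sucheston, L. 1977. Semiamarts and finite values. \textit{Bulletin of the AMS} 83.

Liu, J.; Chen, Z.; Wang, K.; Luo, H.; and Ratliff, L. J. 2025. Improved regret and contextual linear extension for Pandora's box and prophet inequality. In \textit{NeurIPS}.

Lugosi, G., and Mendelson, S. 2019. Mean estimation and regression under heavy-tailed distributions: A survey. \textit{Foundations of Computational Mathematics} 19.

Simchi-Levi, D., and Xu, Y. 2022. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \textit{Mathematics of Operations Research} 47(3).

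Tiwari, S., and Thomas, P. S. 2019. Natural option critic. In \textit{AAAI}. arXiv:1812.01488.

Tsybakov, A. B. 2009. \textit{Introduction to Nonparametric Estimation}. Springer.

Vandenberghe, L.; Boyd, S.; and Wu, S.-P. 1998. Determinant maximization with linear matrix inequality constraints. \textit{SIAM Journal on Matrix Analysis and Applications} 19(2).
\par}

\section*{Appendix}

\subsection*{Proof Of Reference Thresholds (Theorem \ref{thm:ref})}
Write $V_i=V_i^u$.

\paragraph{Near optimality.} Suppose \eqref{eq:ref} holds and $V^*_{i+1}\le V_{i+1}+\varepsilon$. If $X_i<u_i$, then $\max\{X_i,V^*_{i+1}\}\le V_{i+1}+\varepsilon$. If $X_i\ge u_i$, then $\max\{X_i,V^*_{i+1}\}\le X_i+\varepsilon$. Taking expectations gives $V_i^*\le V_i+\varepsilon$, and the claim follows by backward induction.

\paragraph{The invariant.} The procedure forms consecutive blocks of boxes, numbered from the right. Let $W_k$ be the value of $u$ from the first box of block $k$, and $\hat W_k$ its estimate, with $W_0=\hat W_0=0$. Put $\ell=\lceil\log_2(8/\varepsilon+2)\rceil$ and $\varepsilon'=\varepsilon/(8\ell)$. We will see that there are at most $8/\varepsilon+1$ blocks. We maintain
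\begin{equation}\label{eq:inv}
|\hat W_k-W_k|\le\varepsilon'\cdot(\text{number of ones in the binary expansion of }k)\le\varepsilon/8.
\end{equation}
Each estimate below uses fresh rounds and is allowed a failure probability of $(nT)^{-C}$. There are $O(LT)$ estimates, so all succeed with probability at least $1-1/T$. We argue on this event. If the procedure exceeds its stated budget, it is aborted.

\paragraph{Forming block $k$.} Suppose boxes $1,\dots,r$ are still unassigned. The new block will have the constant threshold $t_k=\hat W_{k-1}+7\varepsilon/8$. By \eqref{eq:inv},
\[
3\varepsilon/4\le t_k-W_{k-1}\le\varepsilon.
\]
In particular $t_k>0$, so a positive reward is the same as an acceptance.

For $1\le j\le r+1$, consider the round with threshold $t_k$ on boxes $j,\dots,r$ and all other boxes rejected. Define
\[
\phi(j)=\E[(Y-W_{k-1})\one\{Y>0\}],\qquad Z=(Y-t_k+\varepsilon)\one\{Y>0\}\in[0,2].
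\]
Then $\frac34\E Z\le\phi(j)\le\E Z$. Play this round $\lceil CL/\varepsilon\rceil$ times. Call $j$ \textit{large} if the mean of $Z$ exceeds $\varepsilon/5$, and \textit{small} otherwise. By \eqref{eq:bern}, a large $j$ has $\E Z\ge\varepsilon/6$ and hence $\phi(j)\ge\varepsilon/8$. A small $j$ has $\phi(j)\le\E Z\le\varepsilon/4$. The index $r+1$ is small.

If $1$ is small, all remaining boxes form the last block. Otherwise bisection, with $O(L)$ tests, finds a large $j$ such that $j+1$ is small. The block is then $j,\dots,r$.

The number $U_i=W_{k-1}+\phi(i)$ is the value from box $i$ when boxes $i,\dots,r$ use $t_k$ and later boxes use $u$. It is an average of $U_{i+1}$ and values at least $t_k$, so $U_i\ge\min\{U_{i+1},t_k\}$. Hence $\phi(i)\le\varepsilon/4$ implies $\phi(i+1)\le\phi(i)$. It follows that $0\le V_{i+1}-W_{k-1}\le\varepsilon/4$ for every box $i$ of the block, which proves \eqref{eq:ref}.

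The sequence $W_k$ is nondecreasing, and each block except the last raises it by at least $\varepsilon/8$. So there are at most $8/\varepsilon+1$ blocks, and the tests take $O(L^2/\varepsilon^2)$ rounds in total.

\paragraph{Estimating $W_k$.} Let $2^\nu$ be the largest power of two dividing $k$, and let $k'=k-2^\nu$. Play $u$ on blocks $k'+1,\dots,k$ and reject all other boxes. Accepted values are at least $W_{k'}+3\varepsilon/4$, so $Z'=(Y-\hat W_{k'})\one\{Y>0\}$ lies in $[0,2]$. Since $W_k=\E Y+\Pr(Y=0)W_{k'}$,
\[
\hat W_{k'}+\E Z'-W_k=\Pr(Y=0)(\hat W_{k'}-W_{k'}),\qquad \E Z'\le W_k-W_{k'}+\varepsilon/8.
\]
By \eqref{eq:bern}, a pilot run of $O(L/\varepsilon')$ rounds determines $\E Z'+\varepsilon'$ within a factor of two. A further $O(L(\E Z'+\varepsilon')/\varepsilon'^2)$ rounds then estimate $\E Z'$ within $\varepsilon'$. Define $\hat W_k$ as $\hat W_{k'}$ plus this estimate. As $k$ has one more binary one than $k'$, \eqref{eq:inv} is preserved.

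For fixed $\nu$ the intervals $(k',k]$ are disjoint, so $\sum_k(W_k-W_{k'})\le\ell$. Thus $\sum_k(\E Z'+\varepsilon')=O(\ell)$. The estimates take $O(L\ell/\varepsilon'^2)=O(L^4/\varepsilon^2)$ rounds in total. \qed

\subsection*{Proof Of Threshold Path Matrix (Theorem \ref{thm:fisher})}
Let $I_i$ indicate that box $i$ is reached. The score of the path with respect to $\vartheta_i$ is $I_is_iz_i(\tau_i)$. The variable $z_i(\tau_i)$ has mean zero and variance one. It is independent of the earlier boxes, which determine $I_i$ and all earlier scores. Hence $G=\mathrm{diag}(m_is_i^2)$.

Let $\pi^{i,t}$ be $\pi$ with $\tau_i$ fixed at $t$. By \eqref{eq:pd},
\[
\E[Y\mid\tau_i=t]=\rho(\pi^{i,t})=\rho(\pi)+m_i\big[a_i(t)-a_i(\pi_i)-s_iz_i(t)V^\pi_{i+1}\big].
\]
Multiplying by $z_i(t)$ and averaging gives $\E[z_i(\tau_i)Y]=m_is_i(b_i-V^\pi_{i+1})$. Differentiating the law of $\tau$ gives $\partial\rho/\partial\vartheta_i=s_i\E[z_i(\tau_i)Y]$. \qed

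\subsection*{Proof Of Lemma \ref{lem:model}}
Condition on $u$, and put $\gamma=\sqrt{nL/N_0}\le C_0^{-1/2}$. For each box $i$ and grid point $t$, apply \eqref{eq:bern} to the three functions $\one\{x\ge t\}$, $d_i(x,t)$ and $f_i(x,t)/(2\varepsilon)$. The uniform part of $\hat P_i$ changes their means by at most $2/N_0$. So with probability at least $1-1/T$, each such function $\psi$ satisfies
\begin{equation}\label{eq:dev}
|\hat\E\psi-\E\psi|\le C\sqrt{\E|\psi|\,L/N_0}+CL/N_0.
\end{equation}
By Jensen's inequality, \eqref{eq:dev} also holds when $t$ is drawn from any distribution on the grid.

Fix a grid policy $\pi$. Let $\psi_i=d_i$ for all $i$, or $\psi_i=f_i/(2\varepsilon)$ for all $i$. Let $Q_j$ be the expected sum of $\psi_i$ over the boxes reached from box $j$, and $\hat Q_j$ the same quantity in the model. Since $|\psi_i|\le d_i$, we have $|\hat Q_j|\le\hat K$. Write $p_i=p_i(\pi_i)$, $\hat p_i=\hat p_i(\pi_i)$ and $m_{ji}=\prod_{j\le l<i}(1-p_l)$. Subtracting the recursions for $Q$ and $\hat Q$ gives
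\[
Q_j-\hat Q_j=\sum_{i\ge j}m_{ji}\big[\E\psi_i-\hat\E\psi_i+(\hat p_i-p_i)\hat Q_{i+1}\big].
\]
We have $\sum_im_{ji}\le n$, $\sum_im_{ji}p_i\le1$ and $\sum_im_{ji}\E d_i\le K$. By \eqref{eq:dev} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sim}
|Q_j-\hat Q_j|\le C\big[\gamma\sqrt K+\gamma^2+(\gamma+\gamma^2)\hat K\big]\le C'\gamma(1+K+\hat K),
\end{equation}
where $C'$ does not depend on $C_0$. Take $C_0$ so large that $C'\gamma\le1/3$. The choice $\psi_i=d_i$ then gives
\[
K\le2\hat K+1,\qquad \hat K\le2K+1.
\]

(a) If $\hat K\le23$ then $K\le47$. The choice $\psi_i=f_i/(2\varepsilon)$ in \eqref{eq:sim} bounds the error by $142\,C'\varepsilon\gamma$. Since $\varepsilon\gamma\le(C_0T)^{-1/2}$, this is at most $\xi$ for large $C_0$.

(b) By Theorem \ref{thm:ref}, $V^*_{i+1}\in[\theta_i,\theta_i+\varepsilon]\subset[u_i-\varepsilon,u_i+\varepsilon]$. Let $\tau_i$ be $V^*_{i+1}$ rounded down to the grid. Applying \eqref{eq:pd} with $\pi$ optimal shows that any threshold vector $\tau$ satisfies
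\begin{equation}\label{eq:loss}
V_1^*-\rho(\tau)=\sum_im_i(\tau)\,\E\Big[|X_i-V^*_{i+1}|\cdot\big|\one\{X_i\ge\tau_i\}-\one\{X_i\ge V^*_{i+1}\}\big|\Big].
\end{equation}
Our $\tau$ departs from the optimal rule only when it accepts. That happens at most once and loses at most $\varepsilon/T$. So $\rho(\tau)\ge V_1^*-1/T$, and likewise $V_j^\tau\ge V_j^*-\varepsilon\ge V_j^u-\varepsilon$ for every $j$.

Now $V_j^\tau-V_j^u$ is the expected sum of $f_i$ over the boxes reached from $j$. A box that $\tau$ passes and $u$ would accept contributes at most $-\varepsilon/2$. A box that $\tau$ accepts and $u$ would pass contributes at most $\varepsilon$, and there is at most one. So the expected number of boxes of the first kind is at most $4$. Hence $K(\tau)\le5$ and $\hat K(\tau)\le11$. \qed

\subsection*{Derivation Of Compatible Function Approximation (Lemma \ref{lem:critic})}
Let $D_j(\pi)$ be the model expectation of the sum of $f_i$ over the boxes reached from $j$. Then $J=D_1$ and
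\[
D_i(\pi)=\hat a_i(\pi_i)-\hat a_i(u_i)-\theta_i\big(\hat p_i(\pi_i)-\hat p_i(u_i)\big)+(1-\hat p_i(\pi_i))D_{i+1}(\pi).
\]
Put $v_i=\theta_i+D_{i+1}(\pi)$. Subtracting the recursions for $\pi'$ and $\pi$ gives the exact identity
\begin{equation}\label{eq:pdhat}
J(\pi')-J(\pi)=\sum_i\hat m_i(\pi')\Big[\hat a_i(\pi'_i)-\hat a_i(\pi_i)-\big(\hat p_i(\pi'_i)-\hat p_i(\pi_i)\big)v_i\Big].
\end{equation}
As in the proof of Theorem \ref{thm:fisher}, it implies
\[
\E_{t\sim\pi_i}\big[\hat z_i(t)J(\pi^{i,t})\big]=\hat m_i\hat s_i(\hat b_i-v_i).
\]
Counting disagreements before, at, and after box $i$ gives $\hat K(\pi^{i,t})\le11+1+11$. So Lemma \ref{lem:model}(a) applies to $\pi^{i,t}$. Since $\E\hat z_i=0$ and $\E|\hat z_i|\le1$,
\[
\big|\E[\hat z_i(\tau_i)Y]-\hat m_i\hat s_i(\hat b_i-v_i)\big|\le\xi\le\eta/16.
\]
The variable $\hat z_i(\tau_i)Y$ has second moment at most one. For large $C_1$, with probability at least $1-T^{-2}$, every $g_i$ is within $\eta/16$ of $\E[\hat z_i(\tau_i)Y]$. Then $|\hat v_i-v_i|\le\eta/(8\hat m_i\hat s_i)$. Comparing \eqref{eq:critic} with \eqref{eq:pdhat}, the error of $F(\pi')$ is at most
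\[
\frac\eta8\sum_i\frac{\hat m_i(\pi')}{\hat m_i(\pi)}\,\big|\E_{t\sim\pi'_i}\hat z_i(t)\big|
\le\frac\eta{16}\sum_i\frac{\hat m_i(\pi')}{\hat m_i(\pi)}\Big(1+\E_{t\sim\pi'_i}\hat z_i(t)^2\Big).
\]
Inverting the $2\times2$ matrix $M_i(\pi)$ shows that the last sum equals $\Gamma(\pi,\pi')$. \qed

\subsection*{Proof Of Lemma \ref{lem:actor}}
Use the occupancy variables $\mu_i(t)=\hat m_i(\pi)\pi_i(t)$. Since $\hat p_i<1$, grid policies correspond bijectively to the solutions of
\[
\mu\ge0,\qquad\sum_t\mu_1(t)=1,\qquad\sum_t\mu_{i+1}(t)=\sum_t\mu_i(t)(1-\hat p_i(t)).
\]
The condition $\hat K_j\le11$ reads $\sum_{i\ge j}\sum_t\mu_i(t)\hat\E d_i(X_i,t)\le11\sum_t\mu_j(t)$. So $\K$ is a polytope.

Both $F$ and $M_i$ are linear in $\mu$, so the objective is concave and upper semicontinuous. Consider the policy that uses $u_i-\varepsilon$ with probability $1/n$ and $u_i$ otherwise. It has $\hat K\le1$ and all $\hat s_i>0$, so its objective is finite. Hence a maximizer $\pi$ exists and has all $\det M_i>0$. The derivative of the objective at $\pi$ along the segment towards $\pi'$ is
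\[
F(\pi')-F(\pi)+\eta\big(\Gamma(\pi,\pi')-2n\big),
\]
and it must be nonpositive. \qed

\subsection*{Proof Of Regret Upper Bound (Theorem \ref{thm:upper})}
The failure events of Theorem \ref{thm:ref} and Lemmas \ref{lem:model} and \ref{lem:critic} have total probability at most $3/T$, so they add at most $3$ to the regret. On them the algorithm may play arbitrarily. We argue outside them.

Finding $u$ costs $O(L^4/\varepsilon^2)$, which is the claimed bound. If $n>T^{1/6}$, the remaining rounds cost at most $T\varepsilon=T^{2/3}$.

Now let $n\le T^{1/6}$. Sampling the boxes costs $nN_0=O(Ln\sqrt T)$. Every completed epoch has $4^k\le T$, so Lemma \ref{lem:critic} applies to it. For $\pi\in\K$ put
\[
\Delta(\pi)=\max_\K J-J(\pi),\qquad\Delta_k(\pi)=\max_\K F_k-F_k(\pi).
\]
We claim that in every epoch that is started,
\begin{equation}\label{eq:ind}
\Delta\le2\Delta_k+2n\eta_k\quad\text{and}\quad\Delta_k\le2\Delta+2n\eta_k\qquad\text{on }\K.
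\end{equation}
For $k=0$ this holds because $\Delta_0=0$ and $\Delta\le1+2\xi$. Assume it for $k$. Lemma \ref{lem:actor} gives
\[
\Gamma(\pi^k,\pi)\le2n+\Delta_k(\pi)/\eta_k\le4n+2\Delta(\pi)/\eta_k.
\]
By Lemma \ref{lem:critic},
\[
\big|F_{k+1}(\pi)-J(\pi)+J(\pi^k)\big|\le n\eta_k/4+\Delta(\pi)/8.
\]
Using this at $\pi$ and at a maximizer of $J$ gives
\[
\Delta(\pi)\le\Delta_{k+1}(\pi)+n\eta_{k+1}+\Delta(\pi)/8.
\]
Using it at $\pi$ and at a maximizer $\pi^\circ$ of $F_{k+1}$ gives
\[
\Delta_{k+1}(\pi)\le\tfrac98\Delta(\pi)-\tfrac78\Delta(\pi^\circ)+n\eta_{k+1}.
\]
These two inequalities imply \eqref{eq:ind} for $k+1$.

Since $\Gamma\ge0$, Lemma \ref{lem:actor} also gives $\Delta_k(\pi^k)\le2n\eta_k$. Hence $\Delta(\pi^k)\le6n\eta_k$, and Lemma \ref{lem:model} yields
\[
V_1^*-\rho(\pi^k)\le1/T+2\xi+6n\eta_k.
\]
Epoch $k$ has $O(L4^k)$ rounds, and the last epoch has $2^k\le2\sqrt T$. The epochs therefore cost $O(Ln\sqrt T)$ in total. \qed

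\subsection*{Proof Of Regret Lower Bound (Theorem \ref{thm:lower})}
Use the instances of Section 6. Each box $A_k$ or $C_k$ equals one with probability in $[h/2,3h/2]$, and each $B_k$ is positive with probability in $[q/2,2q]$. The numbers $w_k$ are distinct and lie in $(0,1/2]$. All boxes are zero with probability at least $(1-h)^{2m}(1-2qm)\ge1/3$.

A nonpositive threshold gives the same reward law as accepting only the positive value of that box and rejecting all later boxes. So we may describe each round by its set of \textit{active} boxes, those whose positive value is accepted. Every box is then reached with probability at least $1/3$. Let $D$ be the number of inactive boxes among the $A_k$ and $C_k$, and let $\bar D=2m-D$. Call $B_k$ \textit{wrong} if it is active and $\omega_k=-1$, or inactive and $\omega_k=1$. Let $H$ be the number of wrong boxes.

\paragraph{Regret of one round.} Consider the rule that accepts only ones. Its value from any box is at most $1-(1-h)^{2m}\le1/2$. Its value just after $B_k$ is $1-(1-w_k)e^{\omega_k\delta}$. If $\omega_k=1$, this is below $w_k$ by an amount in $[\delta/2,2\delta]$. If $\omega_k=-1$, it is above $w_k$ by at least $\delta/4$.

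By \eqref{eq:pd}, the optimal value from any box exceeds the value of this rule by at most $m\cdot2q\cdot2\delta=\delta/4$. So all optimal values are at most $3/4$. Moreover, the optimal value just after $B_k$ is at most $w_k-\delta/4$ if $\omega_k=1$, and at least $w_k+\delta/4$ if $\omega_k=-1$. By \eqref{eq:loss}, the regret of the round is at least
\begin{equation}\label{eq:round}
\frac13\Big(D\cdot\frac h2\cdot\frac14+H\cdot\frac q2\cdot\frac\delta4\Big)\ge\frac{D+\delta H}{384\,m}.
\end{equation}

\paragraph{Information in one round.} Fix the active set. Let $\nu$ be the law of $Y$ under $\omega$, and $\nu_k$ its law when $\omega_k$ is flipped. We show that
\begin{equation}\label{eq:info}
\sum_k\mathrm{KL}(\nu\|\nu_k)\le C\delta^2(1/m+D).
\end{equation}
Given that triple $k$ is reached, let $x,y,z$ be the probabilities that it yields $1$, yields $w_k$, and is passed. Let $x',y',z'$ be their values after the flip. Then
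\[
\nu=\nu_-+\lambda\,(x\,\mathbf e_1+y\,\mathbf e_{w_k}+z\,\nu_+),
\]
where $\mathbf e_w$ is a point mass at $w$, $\nu_-$ accounts for earlier acceptances, $\lambda\le1$ is the probability of reaching the triple, and $\nu_+$ is the reward law after it. None of $\nu_-,\lambda,\nu_+$ depends on $\omega_k$. Also $\nu_k(1)\ge\bar D/(24m)$.

We bound the divergence by $\sum_w(\nu(w)-\nu_k(w))^2/\nu_k(w)$. At $w=1$ we separate the two sources of change using $(a+b)^2\le2a^2+2b^2$. With the convention $0/0=0$, this gives
\[
\mathrm{KL}(\nu\|\nu_k)\le\frac{48m\,(x-x')^2}{\bar D}+\frac{(y-y')^2}{y'}+\frac{2(z-z')^2}{z'},\qquad z'\ge\frac13.
\]

If $A_k$ and $C_k$ are both active, then $y=y'$ and
\[
z=(1-h)^2\big(1-qe^{\omega_k\delta}\one\{B_k\text{ active}\}\big).
\]
So $|x-x'|=|z-z'|=O(\delta/m)$. There are at most $\min\{m,\bar D\}$ such triples, and together they contribute $O(\delta^2/m)$.

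At most $D$ triples remain. For each, the flip multiplies $y$ and $z$ by factors $1+O(\delta)$, so the last two terms are $O(\delta^2)$ and $|x-x'|=O(\delta)$. The first term vanishes unless exactly one of $A_k,C_k$ is active, which holds for at most $\min\{D,\bar D\}$ triples. Since $\max\{D,\bar D\}\ge m$, we have $m\min\{D,\bar D\}/\bar D\le D$. The remaining triples thus contribute $O(\delta^2D)$, which proves \eqref{eq:info}.

\paragraph{Averaging over the signs.} Take $m=\min\{\lfloor n/3\rfloor,\lfloor T^{1/6}\rfloor\}$ and $\delta=c_0m/\sqrt T$, where $c_0\le1/16$ is a small constant. Then $\delta\le1/(16m)$ and $\delta^3T\le c_0^3$. Suppose that some learner has regret less than $\delta T/1536$ for every $\omega$.

Let $\mathbb P_\omega$ be the law of its history, and let $\omega^k$ be $\omega$ with sign $k$ flipped. By \eqref{eq:round}, the expected sum of $D$ over the $T$ rounds is at most $m\delta T$. The chain rule and \eqref{eq:info} give
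\[
\frac1m\sum_k\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^k})\le C\Big(\frac{\delta^2T}{m^2}+\delta^3T\Big)\le C(c_0^2+c_0^3)\le\frac12
\]
for small $c_0$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^k}$ is at most $1/2$ on average over $k$.

In any round, the events that $B_k$ is wrong for $\omega$ and that it is wrong for $\omega^k$ are complementary. Their probabilities under $\mathbb P_\omega$ and $\mathbb P_{\omega^k}$ therefore sum to at least one minus that distance. Averaging over $\omega$ gives $\E H\ge m/4$ in every round. By \eqref{eq:round}, the average regret is at least $\delta T/1536$, a contradiction.

Hence $\mathrm{Reg}(n,T)\ge c_0m\sqrt T/1536$. Finally, $m\ge\min\{n,T^{1/6}\}/6$. \qed

\end{document}
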